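\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Func}{\mathcal F}
\newcommand{\HATL}{\ensuremath{\mathsf{HumanATL}[\Func]}}
\newcommand{\HATLr}{\ensuremath{\mathsf{HumanATL}_{\mathrm r}[\Func]}}
\newcommand{\HATLR}{\ensuremath{\mathsf{HumanATL}_{\mathrm R}[\Func]}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\coopkb}{\coop{A}^{\le k}_{\le b}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\R}{\mathbin{\mathbf R}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Ap}{\mathrm{Ap}}
\newcommand{\St}{\mathit{St}}
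\newcommand{\res}{\mathit{res}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\Win}{\textnormal{\textsc{Win}}}
\newcommand{\Lex}{\textnormal{\textsc{LexMaxSat}}}

\title{Short Proofs for Model Checking \HATL\\ with Polynomial-Time Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \HATL\ describes what agents can achieve with short rule-based
strategies when goals are fuzzy and actions have costs. Aruta, Improta, Malvone,
and Murano gave four complexity results for its model-checking problem. With
memoryless strategies, the problem is in P when the complexity bound $k$ and the
budget $b$ are fixed, NP-complete for a single outermost strategic operator, and
$\Delta^P_2$-complete in general. With recall, it is in PSPACE. We give a short,
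self-contained proof of all four. As in their work, $k$ and $b$ are written in
unary. We also make explicit a hypothesis that cannot simply be dropped: terms
over the connectives in $\Func$ can be evaluated in polynomial time. All upper
bounds come from one reachability test. Both lower bounds come from one
single-agent model of linear size, on which a nested formula computes the
lexicographically greatest model of a Boolean formula.
\end{abstract}

\section{INTRODUCTION}

Logics for Multi-Agent Systems such as \emph{Alternating-time Temporal Logic}
($\mathsf{ATL}$) \citep{AHK02} ask whether a coalition has a strategy that
enforces a goal. They do not ask whether anyone could remember that strategy, or
afford to play it. \emph{Natural strategies} and the logic $\mathsf{NatATL}$
\citep{JMM19} address the first point by admitting only lists of guarded actions
of size at most $k$. The logic \HATL\ \citep{AIMM25} adds a budget $b$ for the
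actions and truth degrees in $[0,1]$.

The main result on \HATL\ is a classification of its model-checking problem,
whose central case is $\Delta^P_2$-completeness. The existing proof has several
separate parts. Memoryless strategies are verified by a model checker for fuzzy
$\mathsf{CTL}$, and strategies with recall by a tree unfolding. The lower bounds
are inherited from $\mathsf{NatATL}$, where $\Delta^P_2$-hardness is obtained by
encoding a sequence of dependent satisfiability problems as linked games between
a verifier and a refuter.

\paragraph{Our Contribution.}
We prove the whole classification directly. Assume that $k$ and $b$ are in unary,
that $\Func$ contains the Boolean connectives, and that terms over $\Func$ can be
evaluated in polynomial time. Then model checking with memoryless strategies is
in P for fixed $k$, even if $b$ varies (Theorem~\ref{thm:P}), NP-complete for a
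single outermost strategic operator (Theorem~\ref{thm:NP}), and
$\Delta^P_2$-complete in general (Theorem~\ref{thm:Delta}). With recall it is in
PSPACE (Theorem~\ref{thm:PSPACE}).

The main simplification concerns $\Delta^P_2$-hardness. Bit $i$ of the
lexicographically greatest model $w^*$ of a formula is $1$ exactly when some
model has a $1$ at position $i$ and keeps all the earlier $1$'s of $w^*$. So
every query concerns the same formula, and earlier answers only \emph{forbid}
choices. A strategy can then be just an assignment, and its unique run has only
to avoid the forbidden states. This removes the opponent, the sequence of games,
and the need to treat positive and negative uses of earlier answers. For the
upper bounds, a threshold removes the fuzziness, after which every losing
strategy is refuted by a finite walk. This one observation replaces both the
fuzzy model checker and the unfolding.

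\paragraph{Related Works.}
The four results are due to \citet{AIMM25}, who build on \citet{JMM19}. From
these works we keep the scheme of guessing a strategy, labelling subformulas
bottom-up, and tracking guards with automata. Cutting at a threshold is standard
in multi-valued model checking \citep{BG04}. Evaluating clauses along the run of
a memoryless policy goes back to \citet{Lit94}. That a natural strategy cannot
separate equally labelled states is also used for hardness by \citet{BKMM24}.
Nested formulas in which each level settles one more oracle answer come from the
reductions from sequentially nested satisfiability of \citet{LMS01} and
\citet{JD06}, and \citet{LMO08} consult the previous level through next-step
operators, as we do. Lexicographic satisfiability \citep{Kre88} was used for
model checking dynamic epistemic logic by \citet{HP18}. What we add is the
single-agent reduction that combines these ideas, and the common treatment of the
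upper bounds.

\paragraph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:logic} recall the models and the logic,
and fix the conventions that the original definitions leave open.
Section~\ref{sec:mc} contains the proofs, and Section~\ref{sec:concl} some closing
remarks.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Resource-Bounded Fuzzy Concurrent Game Structures}

\begin{definition}
An \emph{rfCGS} $G$ has finite nonempty sets of agents $\Ag$, atoms $\Ap$,
actions, and states $\St$, with an initial state $q_I$. Atom $p$ has a rational
weight $\ell(q,p)\in[0,1]$ at state $q$. Agent $a$ has a nonempty set $d(a,q)$ of
actions available at $q$, and each joint action $c\in\prod_a d(a,q)$ leads to a
state $t(q,c)$. Agent $a$ owns $\res(a)\in\mathbb N$ resource units and pays
$\mathit{consume}(a,\alpha)\in\mathbb N$ for action $\alpha$. All functions are
given by explicit tables.
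\end{definition}

A \emph{path} is an infinite sequence of states that follows the transitions, and
a \emph{history} is a nonempty finite prefix of a path.

\subsection{Fuzzy Operators}

Connectives are taken from a set $\Func$ of functions $[0,1]^m\to[0,1]$. The
Boolean connectives $\wedge,\vee,\neg$ denote $\min$, $\max$, and $1-x$. We call
$\Func$ \emph{efficient} if it contains these three, and every closed term built
from $\Func$ and rational constants has a rational value computable in time
polynomial in the length of the term. The Boolean connectives form an efficient
set, and one may add products and averages.

\citet{AIMM25} allow computable connectives in their syntax, and their complexity
analysis does not charge for evaluating them. Some hypothesis of the above kind
is necessary. For any decidable set $L$ of positive integers, there is a
computable $f$ with $f(1/n)=1/n$ for $n\in L$ and $f(1/n)=0$ for $n\notin L$.
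Checking $f[p]$ on one-state models is then at least as hard as $L$.

\subsection{Natural Strategies}

A \emph{condition} is a Boolean combination of $\top$ and atomic tests, each of
which is true or false according to the weight of one atom. The exact choice of
tests does not matter. We need only that they can be listed and evaluated in
polynomial time, and that they include for each atom $p$ a test $p$ that is true
at weight $1$ and false at weight $0$. This covers a fixed cutoff, as well as
comparisons with the weights occurring in $G$.

A \emph{natural strategy} of an agent is a list of rules $(g,\alpha)$, and the
agent plays the action $\alpha$ of the first rule whose guard $g$ matches the
history. In a \emph{memoryless} strategy, $g$ is a condition, and it matches when
it holds at the last state. In a strategy with \emph{recall}, $g$ is a regular
expression over conditions, and it matches $q_1\cdots q_j$ when it generates a
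word $g_1\cdots g_j$ with each $g_i$ true at $q_i$. The list must be
\emph{legal}: each action is available whenever its guard matches, and the last
guard is $\top$ (respectively $\top^*$).

A strategy $s$ of a coalition $A$ consists of one strategy per member. Its
\emph{complexity} is the total number of symbols in its guards. Its
\emph{outcomes} $\out(q,s)$ are the paths from $q$ on which $A$ follows $s$ and
the other agents act arbitrarily.

\subsection{Classical Complexity Results}

We use three classical facts. Satisfiability of 3-CNF formulas is NP-complete
(Cook--Levin). Nondeterministic polynomial space equals PSPACE \citep{Sav70}.
Finally, the following problem is complete for
$\Delta^P_2=\mathrm P^{\mathrm{NP}}$ \citep{Kre88}; see
\citet[Theorem~3.2]{CPW18} for the 3-CNF form.
\begin{quote}
\Lex: given a 3-CNF formula $\Phi$ with variables $x_1,\dots,x_n$, is $\Phi$
satisfiable with $w^*_n=1$, where $w^*\in\{0,1\}^n$ is its lexicographically
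greatest model?\footnote{Krentel's result is a short consequence of the
Cook--Levin construction. Let $\Phi$ describe a run of a clocked machine with a
SAT oracle, in which the answers are guessed and each answer $1$ comes with a
satisfying assignment. Put the answer bits first, in order, and the output bit
last. The first wrong answer in such a run can only be a $0$ in place of a $1$,
so the greatest model describes the correct run.}
\end{quote}

\section{\HATL}\label{sec:logic}

\paragraph{Resource-Bounded Strategies.}
A strategy of $A$ is \emph{$b$-affordable} from $q$ if, along every outcome from
$q$, the coalition pays at most $b$ in total and each member $a$ pays at most
$\res(a)$. This is the cumulative cost used in the proofs of \citet{AIMM25};
Remark~\ref{rem:cost} covers other readings. Let $\Sigma^{k,b}_A(q)$ be the set
of strategies of $A$ that have complexity at most $k$ and are $b$-affordable from
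$q$.

\paragraph{\HATL\ Syntax.}
For $p\in\Ap$, $f\in\Func$, $A\subseteq\Ag$, and $k,b\in\mathbb N$, formulas
$\varphi$ and objectives $\gamma$ are given by
\[
\varphi::=p\mid f[\varphi,\dots,\varphi]\mid\coopkb\gamma,
\qquad
\gamma::=\X\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi .
\]

\paragraph{\HATL\ Semantics.}
Formulas have degrees at states $q$, and objectives have degrees on paths
$\pi=q_1q_2\cdots$. With $\max\emptyset=0$ and $\min\emptyset=1$:
\begin{align*}
\sem{p}(q)&=\ell(q,p),\\
\sem{f[\varphi_1,\dots,\varphi_m]}(q)&=f\bigl(\sem{\varphi_1}(q),\dots,\sem{\varphi_m}(q)\bigr),\\
\sem{\coopkb\gamma}(q)&=\max_{s\in\Sigma^{k,b}_A(q)}\ \min_{\pi\in\out(q,s)}\sem{\gamma}(\pi),\\
\sem{\X\psi_2}(\pi)&=\sem{\psi_2}(q_2),\\
\sem{\psi_1\U\psi_2}(\pi)&=\max_{j\ge1}\,\min\bigl(\sem{\psi_2}(q_j),\,\min_{i<j}\sem{\psi_1}(q_i)\bigr),\\
\sem{\psi_1\R\psi_2}(\pi)&=\min_{j\ge1}\,\max\bigl(\sem{\psi_2}(q_j),\,\max_{i<j}\sem{\psi_1}(q_i)\bigr).
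\end{align*}
The logic is called \HATLr\ when strategies are memoryless and \HATLR\ when they
have recall. The fragment $1\HATLr$ consists of the formulas $\coopkb\gamma$ with
no strategic operator inside $\gamma$.

\begin{definition}
The \emph{model-checking problem} asks, given $G$, $\varphi$, and a rational
$\theta\in(0,1]$, whether $\sem{\varphi}(q_I)\ge\theta$. As in \citet{AIMM25},
the bounds $k$ and $b$ in $\varphi$ are written in unary.
\end{definition}

\section{MODEL CHECKING}\label{sec:mc}

We first reduce degrees to a Boolean question, and the verification of one
strategy to graph reachability. Both steps apply with and without recall.

An instance of the problem \Win\ consists of $G$, a state $q$, a coalition $A$,
unary bounds $k,b$, and a Boolean objective $\X Q$, $P\U Q$, or $P\R Q$, where
$P,Q\subseteq\St$. A strategy of $A$ \emph{wins} if it is $b$-affordable from $q$
and all its outcomes from $q$ satisfy the objective. The question is whether some
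strategy of complexity at most $k$ wins.

\begin{proposition}\label{prop:cut}
For efficient $\Func$, model checking takes polynomial time with an oracle for
\Win, queried only with bounds $k,b$ that occur in the formula. For $1\HATLr$,
it reduces in polynomial time to a single instance of \Win.
\end{proposition}

\begin{proof}
Consider $\coopkb\gamma$, where $\gamma$ has operands $\psi_1,\psi_2$ (only
$\psi_2$ for $\X$). Let $V$ consist of $0$ and the at most $2|\St|$ degrees of
the operands. The degree of $\coopkb\gamma$ is obtained from the finite set $V$
by minima and maxima, so it lies in $V$. For $\theta\in(0,1]$, such a minimum is
at least $\theta$ iff all its arguments are, and such a maximum iff one of them
is. Hence $\sem{\coopkb\gamma}(q)\ge\theta$ iff the answer to \Win\ is positive
for the temporal operator of $\gamma$ and the sets
\[
P=\{q':\sem{\psi_1}(q')\ge\theta\},\qquad Q=\{q':\sem{\psi_2}(q')\ge\theta\}.
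\]
This proves the second claim. For the first, compute the degrees of all
subformulas at all states, bottom-up. The degree of a strategic subformula is the
greatest positive $\theta\in V$ accepted by the oracle, or $0$ if there is none.
Since strategic operators only select values, each degree is, by induction, the
value of a closed term with at most $|\varphi|$ symbols whose constants are
weights of $G$ or $0$. We keep this term with the degree, so all evaluations take
polynomial time.
\end{proof}

A \emph{graph of $s$ from $q$} is a finite rooted directed graph without dead
ends, whose vertices each carry a state and a joint action of $A$. Its infinite
walks from the root must spell exactly the paths in $\out(q,s)$, together with
the actions that $s$ prescribes along them.

\begin{proposition}\label{prop:walk}
Let $H$ be a graph of $s$ from $q$ with at most $N$ vertices. Whether $s$ wins is
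decided by $|A|+2$ reachability tests, each on $H$ extended with one counter
bounded by $\max(b,N)+1$.
\end{proposition}

\begin{proof}
We claim that $s$ fails to win iff some finite walk from the root, with states
$q_1\cdots q_j$, meets one of the following conditions.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item On its $j-1$ steps, $A$ pays more than $b$, or some $a\in A$ pays more than
$\min(b,\res(a))$.
\item The objective is $\X Q$, $j=2$, and $q_2\notin Q$.
\item The objective is $P\R Q$, $q_1,\dots,q_{j-1}\notin P$, and $q_j\notin Q$.
\item The objective is $P\U Q$, $q_1,\dots,q_j\notin Q$, and either $q_j\notin P$
or $j>N$.
\end{enumerate}
Every finite walk extends to an outcome, and costs are nonnegative. So (a) is the
negation of affordability, and (b) and (c) are the negations of their objectives.
An outcome violates $P\U Q$ iff it leaves $P$ without having met $Q$, or avoids
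$Q$ forever. An outcome of the second kind exists iff some walk avoids $Q$ for
more than $N$ vertices, because such a walk contains a cycle that can be
repeated. This gives (d).

Each of the $|A|+1$ alternatives in (a) is detected by counting payments up to
$b+1$. The condition for the objective is detected by counting vertices up to
$N+1$.
\end{proof}

\subsection{\HATLr\ Model Checking}

For a memoryless $s$, take $H$ to be $G$ with root $q$ and with the transitions
that disagree with $s$ removed. Then $N=|\St|$, so Proposition~\ref{prop:walk}
decides in polynomial time whether $s$ wins. Legality is checked state by state.

\begin{theorem}\label{thm:P}
For efficient $\Func$, model checking \HATLr\ is in $\mathrm P$ when the bounds
$k$ are at most a fixed constant. The budgets $b$ may be fixed or given in unary.
\end{theorem}

\begin{proof}
A strategy of complexity at most $k$ has at most $k$ rules. It is therefore a
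string of $O(k)$ symbols over an alphabet of polynomial size. For fixed $k$ there
are polynomially many such strings, and testing each of them solves \Win. Apply
Proposition~\ref{prop:cut}.
\end{proof}

We now let $k$ vary. Both lower bounds use the following model $G_\Phi$, built
from a 3-CNF formula $\Phi$ with variables $x_1,\dots,x_n$ and $M$ clauses. There
is one agent $a$, whose actions $0$ and $1$ are always available. All costs and
resources are $0$. The atoms are $x_1,\dots,x_n,\ask,\goal$. At each state, the
atom shown as its label has weight $1$ and all others have weight $0$.

There is a state $c_{h,j}$ for the $j$th literal of the $h$th clause, labelled by
the variable of that literal. The action that makes the literal true leads to
$c_{h+1,1}$, and the other action leads to $c_{h,j+1}$. Here $c_{M+1,1}$ stands
for a sink $\yes$ labelled $\goal$, and each $c_{h,4}$ stands for an unlabelled
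sink $\no$. Put $v_0=c_{1,1}$, and add four states for each $i=1,\dots,n$:
\begin{center}
\begin{tabular}{cccc}
\toprule
state & label & action $0$ leads to & action $1$ leads to\\
\midrule
$u_i$ & $\ask$ & $e_i$     & $e_i$\\
$e_i$ & $x_i$  & $\no$     & $v_{i-1}$\\
$v_i$ & $x_i$  & $z_i$     & $v_{i-1}$\\
$z_i$ & $x_i$  & $v_{i-1}$ & $u_i$\\
\bottomrule
\end{tabular}
\end{center}
We abbreviate $\coop{\{a\}}^{\le n+1}_{\le0}$ to $\coop a$. The formulas below
have only the degrees $0$ and $1$, and we say that a formula \emph{holds} when
its degree is $1$. Every strategy is affordable and has one outcome from each
state, which we call its \emph{run}.

\begin{proposition}\label{prop:run}
A memoryless strategy in $G_\Phi$ plays the same action $w_i$ at all states
labelled $x_i$, and every $w\in\{0,1\}^n$ arises from a strategy of complexity at
most $n+1$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
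\item the run from $v_0$ reaches $\yes$ iff $w\models\Phi$;
\item the run from $u_i$ reaches $\yes$ iff $w_i=1$ and $w\models\Phi$, and in
that case it visits $z_j$ iff $j<i$ and $w_j=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
States with the same label satisfy the same guards, so they receive the same
action. To obtain $w$, list the rules $(x_i,1)$ with $w_i=1$, followed by
$(\top,0)$. The run from $v_0$ moves to the next clause at the first literal true
under $w$, and falls into $\no$ if there is none. This gives (i). The run from
$u_i$ falls into $\no$ if $w_i=0$. Otherwise it descends through
$v_{i-1},\dots,v_0$, passing through $z_j$ between $v_j$ and $v_{j-1}$ exactly
when $w_j=0$. With (i), this gives (ii).
\end{proof}

\begin{theorem}\label{thm:NP}
For efficient $\Func$ and unary $k,b$, model checking $1\HATLr$ is
$\mathrm{NP}$-complete.
\end{theorem}

\begin{proof}
\Win\ is in NP, since we can guess the $O(k)$ symbols of a strategy and test it
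in polynomial time. Membership follows by Proposition~\ref{prop:cut}. By
Proposition~\ref{prop:run}(i), $\coop a(\neg\goal\U\goal)$ holds at $v_0$ iff
$\Phi$ is satisfiable.
\end{proof}

No run from a state $u_i$ takes an edge from $z_j$ to $u_j$. That edge is there so
that a formula evaluated at $z_j$ can ask whether $x_j$ ought to have been $1$.

\begin{theorem}\label{thm:Delta}
For efficient $\Func$ and unary $k,b$, model checking \HATLr\ is
$\Delta^P_2$-complete. It is hard already with one agent, two actions, weights in
$\{0,1\}$, and zero costs.
\end{theorem}

\begin{proof}
Membership follows from Proposition~\ref{prop:cut}, as \Win\ is in NP. For
hardness we reduce from \Lex. Define
\[
\varphi_0=\goal,\qquad
\varphi_m=\coop a\Bigl(\bigl(\neg\coop a\X(\ask\wedge\varphi_{m-1})\bigr)\U\goal\Bigr).
\]
The reduction outputs $G_\Phi$ with initial state $u_n$, the formula $\varphi_n$,
and $\theta=1$. Since $\varphi_{m-1}$ occurs only once in $\varphi_m$, this takes
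polynomial time. If $\Phi$ is unsatisfiable, then $\varphi_n$ fails at $u_n$ by
Proposition~\ref{prop:run}(ii). Otherwise, let $w^*$ be the greatest model of
$\Phi$. We show by induction on $m\le n$ that
\begin{equation}\label{eq:inv}
\text{for } 1\le i\le m,\qquad \varphi_m\text{ holds at }u_i\iff w^*_i=1 .
\end{equation}
The case $i=m=n$ is the correctness of the reduction.

There is nothing to prove for $m=0$, so let $1\le i\le m$. The only edge into
$u_j$ comes from $z_j$, and the strategy $(\top,1)$ takes it. Hence the left
operand of $\U$ in $\varphi_m$ fails exactly at those states $z_j$ for which
$\varphi_{m-1}$ holds at $u_j$. For $j<i$, by induction, these are the $z_j$ with
$w^*_j=1$. By Proposition~\ref{prop:run}, $\varphi_m$ therefore holds at $u_i$
iff
\[
\Phi\text{ has a model }w\text{ with }w_i=1\text{ and }w_j\ge w^*_j\text{ for all }j<i .
\]
If $w^*_i=1$, then $w^*$ is such a model. If $w^*_i=0$, such a model would be
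lexicographically greater than $w^*$, so there is none. This
proves~\eqref{eq:inv}.
\end{proof}

\begin{example}
Let $\Phi=\neg x_1\vee\neg x_2\vee\neg x_2$, so that $w^*=10$. The formula
$\varphi_1$ forbids no state. It holds at $u_1$ through the model $10$ and at
$u_2$ through the model $01$. Consequently $\varphi_2$ forbids $z_1$. A successful
run from $u_2$ would now need $w=11$, so $\varphi_2$ fails at $u_2$, in agreement
with $w^*_2=0$.
\end{example}

\subsection{\HATLR\ Model Checking}

With recall, we apply the same two propositions to a larger graph.

\begin{theorem}\label{thm:PSPACE}
For efficient $\Func$ and unary $k,b$, model checking \HATLR\ is in
$\mathrm{PSPACE}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cut}, it suffices to solve \Win\ in polynomial space. We
try all candidates $s$ of complexity at most $k$ in turn; each has $O(k)$
symbols. Translate the guards of $s$ into nondeterministic automata with $K=O(k)$
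states in total, whose edges are labelled by conditions. On reading a state of
$G$, an automaton may take any edge whose condition holds there. A rule is
illegal iff its automaton accepts a history ending where its action is
unavailable. This is a reachability test in the product of the automaton with
$G$, which has polynomial size.

For legal $s$, associate with each prefix of an outcome from $q$ the pair
$(q',Z)$, where $q'$ is its last state and $Z$ is the set of automaton states
reachable by reading it. The set $Z$ determines which guards match, and hence the
action of $A$. Each choice of the other agents then gives a next state, and
reading that state from $Z$ gives the next set. These pairs thus form a graph of
$s$ from $q$ with at most $N=|\St|\,2^K$ vertices, in which successors are
computable in polynomial time. A vertex and a counter bounded by $\max(b,N)+1$
take polynomially many bits. Each test in Proposition~\ref{prop:walk} can
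therefore be done in nondeterministic polynomial space, by guessing the walk one
step at a time. By Savitch's theorem it can be done in deterministic polynomial
space.
\end{proof}

\begin{remark}\label{rem:cost}
The examples and the implementation of \citet{AIMM25} suggest two other ways of
charging a strategy. If each rule is charged once, replace condition (a) of
Proposition~\ref{prop:walk} by a sum over the rules. If payments stop once the
objective is met at the threshold under consideration, restrict (a) to walks with
$j\le2$ for $\X$, with $q_1,\dots,q_{j-1}\notin Q$ for $\U$, and with
$q_1,\dots,q_{j-1}\notin P$ for $\R$. The rest of the upper bounds is unchanged,
and the lower bounds use only zero costs.
\end{remark}

\section{CONCLUSION}\label{sec:concl}

We have reproved the four model-checking results for \HATL, for unary bounds and
efficiently evaluable connectives, from one reachability test and one reduction.
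The proof also shows where the hardness lies. Degrees add only a search over
linearly many thresholds, and budgets add only a counter. The problem is hard
because a memoryless natural strategy must act alike in equally labelled states.
This gives NP-hardness without any opponent, and nesting raises it to
$\Delta^P_2$-hardness. Like \citet{AIMM25}, we have not treated binary bounds or
a matching lower bound for strategies with recall.

\begin{thebibliography}{99}\small

\bibitem[Alur et~al.(2002)]{AHK02}
Alur, R.; Henzinger, T.~A.; and Kupferman, O. 2002.
Alternating-time temporal logic. \emph{Journal of the ACM} 49(5).

\bibitem[Aruta et~al.(2025)]{AIMM25}
Aruta, M.; Improta, F.; Malvone, V.; and Murano, A. 2025.
When natural strategies meet fuzziness and resource-bounded actions (extended
version). arXiv:2512.20457.

\bibitem[Berthon et~al.(2024)]{BKMM24}
Berthon, R.; Katoen, J.-P.; Mittelmann, M.; and Murano, A. 2024.
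Natural strategic ability in stochastic multi-agent systems. In \emph{AAAI}.
Extended version: arXiv:2401.12170.

\bibitem[Bruns and Godefroid(2004)]{BG04}
Bruns, G.; and Godefroid, P. 2004.
Model checking with multi-valued logics. In \emph{ICALP}.

\bibitem[Creignou et~al.(2018)]{CPW18}
Creignou, N.; Pichler, R.; and Woltran, S. 2018.
Do hard SAT-related reasoning tasks become easier in the Krom fragment?
\emph{Logical Methods in Computer Science} 14(4). arXiv:1711.07786.

\bibitem[de~Haan and van~de~Pol(2018)]{HP18}
de~Haan, R.; and van~de~Pol, I. 2018.
On the computational complexity of model checking for dynamic epistemic logic
with S5 models. arXiv:1805.09880.

\bibitem[Jamroga and Dix(2006)]{JD06}
Jamroga, W.; and Dix, J. 2006.
Model checking $\mathrm{ATL}_{ir}$ is indeed $\Delta^P_2$-complete. In
\emph{EUMAS}.

\bibitem[Jamroga et~al.(2019)]{JMM19}
Jamroga, W.; Malvone, V.; and Murano, A. 2019.
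Natural strategic ability. \emph{Artificial Intelligence} 277.

\bibitem[Krentel(1988)]{Kre88}
Krentel, M.~W. 1988.
The complexity of optimization problems. \emph{Journal of Computer and System
Sciences} 36(3).

\bibitem[Laroussinie et~al.(2008)]{LMO08}
Laroussinie, F.; Markey, N.; and Oreiby, G. 2008.
On the expressiveness and complexity of ATL. \emph{Logical Methods in Computer
Science} 4(2). arXiv:0804.2435.

\bibitem[Laroussinie et~al.(2001)]{LMS01}
Laroussinie, F.; Markey, N.; and Schnoebelen, Ph. 2001.
Model checking $\mathrm{CTL}^+$ and FCTL is hard. In \emph{FoSSaCS}.

\bibitem[Littman(1994)]{Lit94}
Littman, M.~L. 1994.
Memoryless policies: theoretical limitations and practical results. In
\emph{From Animals to Animats 3}.

\bibitem[Savitch(1970)]{Sav70}
Savitch, W.~J. 1970.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences} 4(2).

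\end{thebibliography}

\end{document}
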